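\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newcommand{\re}{{\mathbb R}}
\newcommand{\co}{{\mathbb C}}
\newcommand{\z}{{\mathbb Z}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\eop}{{\hfill $\Box$}\medskip}
\newcommand{\sect}[1]{\bigskip\begin{center}{\large\textbf{#1}}\end{center}\bigskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}


\begin{document}

\title{The rate of approximation of the Lyapunov exponent
by periodic switching laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

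\maketitle

\begin{abstract}
We consider continuous-time linear switching systems with finitely many regimes,
with or without bounds on the lengths of switching intervals. Let $\Delta(T)$ be the
difference between the Lyapunov exponent and the largest exponent of a periodic law
of period at most~$T$. For finite sets of matrices in discrete time, this difference
is known to decay faster than every power of~$T$. We show that in continuous time
the worst case is close to~$1/T$. Every system in~$\re^d$, $d\ge 2$, satisfies
$\Delta(T)=o(1/T)$, and $\Delta(T)=O(T^{-1-1/(d-1)})$ along a sequence.
In all sufficiently large dimensions, the first bound is sharp, and the second one is
sharp up to an absolute factor in front of~$1/d$. Namely, there are systems of at
most~$d$ Hurwitz matrices for which $T\Delta(T)$ decays arbitrarily slowly along a
sequence and $\Delta(T)\ge c\,T^{-1-C_0/d}$ for all $T\ge 1$. The switching intervals
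of a fastest growing law in those systems can be confined to any prescribed
segment~$[m,M]$, $0<m<M$.
\end{abstract}

\sect{1. Introduction}

A linear switching system with a finite {\em control set}
$\cA=\{A_1,\ldots ,A_N\}$ of real $d\times d$ matrices is the equation
$\dot \bx(t)=A(t)\bx(t)$, in which the {\em switching law} $A(\cdot)$ passes from one
{\em regime}~$A_j$ to another. One allows either all laws or only those whose
{\em switching intervals}, i.e., the maximal intervals of constancy, have lengths in a
given segment~$[m,M]$. The largest exponent of growth of trajectories is the
{\em Lyapunov exponent}~$\sigma$. The system is stable when $\sigma<0$.

To test stability on a compact finite-dimensional family of laws one needs two bounds:
on the length of one switching interval and on the number of intervals. Kamalov and
Protasov~\cite{KP} obtained the first one. For Hurwitz regimes with dwell time~$m$,
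they showed that intervals of a regime~$A$ longer than $m+T_{cut}(A)$ can be discarded,
where the ``cut tail point'' $T_{cut}(A)$ depends only on~$A$. Our subject is the second
bound. Denote by $\Delta(T)$ the error in~$\sigma$ that remains after inspecting all
periodic laws of period at most~$T$. By the Berger--Wang formula~\cite{BW,PK}, it tends to
zero. How fast?

For bounded sets of matrices in discrete time, an inequality of Bochi~\cite{Bo} gives
the rate $O(1/T)$. For finite sets, Morris~\cite{M10} proved much more: the error is
$O(T^{-p})$ for every~$p$. In particular, this is so for every system with finitely many
regimes that may switch only at the points of a fixed uniform grid. When the lengths of
intervals vary in a segment, Protasov and Kamalov~\cite[Theorem~3]{PK} obtained an estimate
of the type~$o(1/T)$. Without restrictions on the lengths, the exponent is attained by a
periodic law with values in the convex hull of~$\cA$ if $d\le 3$ (Bochi and
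Morris~\cite{BM}), while for $d\ge 4$ it may be not attained (Morris~\cite{M25}). The
latter paper does not estimate~$\Delta$. Thus, the known results leave room for
everything between $o(1/T)$ and a superpolynomial rate.

We show that the worst case lies at the slow end of this range. By the first fundamental
theorem (Section~3), every system of dimension $d\ge 2$ satisfies
$$
\lim_{T\to\infty} T\,\Delta(T)\ =\ 0\, ,\qquad
\liminf_{T\to\infty}\ T^{\,1+\frac{1}{d-1}}\,\Delta(T)\ <\ \infty\, .
$$
The proof is short, and the first relation is essentially that of~\cite{PK}. The main
result is the second fundamental theorem (Section~6). There are absolute constants
$d_0, C_0$ such that for every $d\ge d_0$ and every positive function
$\varepsilon(T)\to 0$, some system of at most $d$ Hurwitz $d\times d$ matrices satisfies
$$
\limsup_{T\to\infty}\ \frac{T\,\Delta(T)}{\varepsilon(T)}\ =\ \infty\, ,\qquad
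\inf_{T\ge 1}\ T^{\,1+\frac{C_0}{d}}\,\Delta(T)\ >\ 0\, .
$$
This holds both without restrictions and with lengths in a prescribed
segment~$[m,M]$, however short. So, an arbitrarily small freedom in the lengths of
switching intervals destroys the superpolynomial rate of~\cite{M10}.

The construction has two parts. In Section~4 we build a switching system that loses no
growth precisely when the lengths of its intervals obey a given list of linear
inequalities with binary variables. It is a tensor product with a planar system, a device
taken from~\cite{M25}. In Section~5 we find a list that has an infinite solution but
is far from having periodic ones. It describes a machine that plays the Tower of Hanoi and
keeps a counter on each disk. Several ingredients here are classical: coding of stacks by
points of a Cantor set~\cite{Mo}, machines without periodic configurations~\cite{Ho,BCN},
counters whose $j$th digit stays within $O(j)$ cells of the head~\cite{SV}, and pointers
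as in the loopless generation of Gray codes~\cite{BER}. The order of digits in our counter
was suggested by Whitney's function that is not constant on a connected set of its critical
points~\cite{W}.

\sect{2. The periodic gap}

We assume $N\ge 2$ and deal with two kinds of systems. In a {\em free} system, the
admissible laws are all measurable functions with values in the convex hull
${\rm co}\,\cA$. In a {\em restricted} system, numbers $0<m<M\le+\infty$ are given, and the
admissible laws are the piecewise constant functions with values in~$\cA$ whose switching
intervals have lengths in~$[m,M]$. Let $\Pi(t)$ be the solution of
$\dot\Pi=A(t)\Pi$, $\Pi(0)=I$. Then
$$
\sigma\ =\ \limsup_{t\to\infty}\ \frac1t\, \ln\, \sup \|\Pi(t)\|\, ,
$$
the supremum being over all admissible laws. The {\em exponent} of a law of period~$\tau$
is $\tau^{-1}\ln\rho(\Pi(\tau))$, where $\rho$ is the spectral radius.

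\begin{defi}\label{d.gap}
The {\em periodic gap} $\Delta(T)$ is the difference between~$\sigma$ and the supremum of
exponents of admissible periodic laws of period at most~$T$.
\end{defi}

The function $\Delta$ is nonnegative and non-increasing. It does not change when the same
multiple of~$I$ is added to all regimes, so one can always assume $\sigma=0$. The letters
$c, C$ denote positive constants that may vary from line to line.

We use the following result, in which part 1) is due to Barabanov~\cite{Bar} and part 2) is
\cite[Theorem~2]{PK}.
\smallskip

\noindent \textbf{Theorem A}. {\em Suppose that $\sigma=0$ and that the regimes have no
common nontrivial invariant subspace.

1) If the system is free, then there is a norm $f$ such that $\max f(\Pi(1)\bx)=f(\bx)$ for
all~$\bx$, where the maximum is over all admissible laws.

2) If the system is restricted and $M<\infty$, then there are norms $f_1,\ldots ,f_N$ such
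that $\ \max\,\{f_j(e^{tA_j}\bx)\ |\ j\ne i,\ t\in[m,M]\}\,=\,f_i(\bx)\ $ for all $i$
and~$\bx$.}
\smallskip

The case $M=\infty$ is handled by the cut tail argument of~\cite{KP}. We repeat it in the
form that we need.

\begin{lemma}\label{l.tail}
If all regimes are Hurwitz and the system restricted by $[m,\infty]$ has $\sigma=0$, then
for some finite~$M$, the system restricted by $[m,M]$ also has $\sigma=0$.
\end{lemma}
{\tt Proof.} Take $\alpha_0>0$ such that all $A_j+\alpha_0I$ are Hurwitz. The convex hull
of the matrices $\pm e^{sA_j}$, $s\in[m,m+1]$, is a neighbourhood of zero in their linear
span. By analyticity, this span contains $e^{tA_j}$ for all~$t$. Hence, there is $M>m+1$
such that the hull contains $e^{t(A_j+\alpha_0I)}$ for all $t\ge M$ and all~$j$.
Consequently, for $0<\alpha\le\alpha_0$ and $t\ge M$, the matrix $e^{t(A_j+\alpha I)}$ is a
convex combination of the matrices $\pm e^{s(A_j+\alpha I)}$, $s\in[m,m+1]$.

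Suppose the exponent for $[m,M]$ is negative. Then, for small $\alpha>0$, the matrices
$\Pi(t)$ of the system $\cA+\alpha I$ restricted by $[m,M]$ are uniformly bounded.
Expanding each long factor as above, we get the same bound for $[m,\infty]$. This gives
$\sigma\le-\alpha$, a contradiction. \eop

\begin{lemma}\label{l.eig}
Let $P$ be an operator of norm at most one in a normed space of dimension at most~$d$.
If $\|\bx\|=1$ and $\|P\bx-\bx\|\le\varepsilon$, where
$0<\varepsilon\le\varepsilon_d=4^{-d}/(2d)$, then
$\ \ln\rho(P)\ge-2\varepsilon/\varepsilon_d$.
\end{lemma}
{\tt Proof.} Put $k=\lfloor\varepsilon_d/\varepsilon\rfloor$ and $Q=P^k$. For $i\le d$, we
have $\|Q^i\bx-\bx\|\le dk\varepsilon\le 4^{-d}/2$. Suppose $\rho(Q)\le 1/2$ and let $p$ be
the characteristic polynomial of~$Q$. Then $|p(1)|\ge 2^{-d}$, and the sum of moduli of the
coefficients of~$p$ is at most~$2^d$. Since $p(Q)=0$, we get
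$|p(1)|=\|p(Q)\bx-p(1)\bx\|\le 2^{-d}/2$, which is impossible. Thus, $\rho(Q)>1/2$ and
$\ln\rho(P)\ge-1/k\ge-2\varepsilon/\varepsilon_d$. \eop

\sect{3. The first fundamental theorem}

The upper bounds are obtained by closing up an extremal trajectory, as in Elsner's
proof~\cite{El} of the Berger--Wang formula.

\begin{theorem}\label{th.1}
For every free or restricted system of dimension $d\ge 2$, we have
$$
\lim_{T\to\infty} T\,\Delta(T)\ =\ 0\qquad \mbox{and}\qquad
\liminf_{T\to\infty}\ T^{\,1+\frac{1}{d-1}}\,\Delta(T)\ <\ \infty\, .
$$
\end{theorem}
{\tt Proof.} Let $\sigma=0$. If $M=\infty$ and some regime is not Hurwitz, then a constant
law shows that $\Delta\equiv 0$. If $M=\infty$ and all regimes are Hurwitz, then we make
$M$ finite by Lemma~\ref{l.tail}, which does not decrease~$\Delta$. Next, we bring the
regimes to a common block triangular form with irreducible diagonal blocks. The Lyapunov
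exponent and the exponents of periodic laws are the maxima of those of the blocks. Passing
to a block with $\sigma=0$, we may assume that Theorem~A applies.

Consider a restricted system. Call a {\em chain} any sequence $(i_n,\bx_n)_{n\ge 0}$ such that
$f_{i_n}(\bx_n)=1$, $\ i_{n+1}\ne i_n$, and $\bx_{n+1}=e^{t_nA_{i_{n+1}}}\bx_n$ for some
$t_n\in[m,M]$. By Theorem~A, the chains form a nonempty compact shift-invariant set. If
$i_{k+n}=i_k$, then the piece of the law between $\bx_k$ and $\bx_{k+n}$ can be repeated
periodically. Its length is between $mn$ and~$Mn$. Its matrix takes $\bx_k$ to $\bx_{k+n}$
and has norm at most one with respect to~$f_{i_k}$. By Lemma~\ref{l.eig}, for small
$\varepsilon$,
\begin{equation}\label{eq.close}
i_{k+n}=i_k\, ,\quad |\bx_{k+n}-\bx_k|\le\varepsilon
\qquad\Longrightarrow\qquad \Delta(Mn)\ \le\ C\varepsilon/n\, .
\end{equation}
For a free system we drop the indices~$i_n$, use the norm~$f$ and steps of length one, and
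obtain~(\ref{eq.close}) with $M=1$.

By Birkhoff's recurrence theorem, some chain is uniformly recurrent. For this chain and
for $k=0$, the numbers $n$ satisfying the hypothesis of~(\ref{eq.close}) have bounded gaps.
For large~$T$, one of them lies in $[T/(2M),\,T/M]$. Hence,
$\limsup T\Delta(T)\le 2MC\varepsilon$, which proves the first assertion.

The unit spheres of the norms have dimension at most $d-1$. So, for every large~$\nu$, the
pigeonhole principle gives $0\le k<k+n\le\nu$ satisfying the hypothesis
of~(\ref{eq.close}) with $\varepsilon=C\nu^{-1/(d-1)}$. If the same $n$ occurs for infinitely
many~$\nu$, then $\Delta(Mn)=0$. Otherwise $\Delta(Mn)\le Cn^{-1-1/(d-1)}$ for infinitely
many~$n$. \eop

\sect{4. Switching systems that execute programs}

Now we reduce lower bounds for $\Delta$ to a problem without matrices.

\begin{defi}\label{d.prog}
A {\em program} of size $k=k_1+k_2+k_3$ consists of the set
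$Y=\{0,1\}^{k_1}\times[0,1]^{k_2}$ and of $k_3\ge 1$ inequalities $\ell_i(\by,\by')\le 0$,
where the $\ell_i$ are affine functions. The {\em error} of a pair $\by,\by'\in Y$ is
$e(\by,\by')=\max\,\{0,\ell_1,\ldots ,\ell_{k_3}\}$. The program is {\em solvable} if there
is an infinite sequence $\by_t\in Y$ with $e(\by_t,\by_{t+1})=0$ for all~$t\ge 0$. Its
{\em closing costs} are
$$
\delta_n\ =\ \min\ \Bigl\{\ \sum_{t=0}^{n-1}e(\by_t,\by_{t+1})^2\ \Bigl|\
\by_t\in Y,\ \by_n=\by_0\ \Bigr\}\, ,\qquad n\ge 1\, .
$$
\end{defi}

\begin{prop}\label{p.sim}
For every solvable program of size~$k$ and for all $0<m<M<\infty$, there is a family of
$6k+6$ Hurwitz matrices of dimension $8k+2$ with the following properties.

1) The matrices $\Pi(t)$ of the free system are uniformly bounded. Some law with all
switching intervals in $[m,M]$ has a trajectory separated from zero. In particular,
$\sigma=0$.

2) There are $c>0$, $C\ge 1$ such that the free system satisfies
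$$
\Delta(T)\ \ge\ c\,\min_{n\le CT}\ \frac{\delta_n}{n}\, ,\qquad T\ge 1\, .
$$
\end{prop}
{\tt Proof.} The constants in this proof depend on the program and on $m,M$.
\smallskip

{\em Step 1. Linear equations on unit vectors.} Let $\bw\in\co^k$ have all coordinates of
modulus one. Put $\hat y_i(\bw)=(1+{\rm Re}\,w_i)/2$ for $i\le k_1+k_2$. Let
$\by(\bw)\in Y$ be obtained from $\hat\by(\bw)$ by rounding the first $k_1$ coordinates.
Take $R>\max_i\max_{Y\times Y}|\ell_i|$ and consider the equations
$$
\begin{array}{ll}
{\rm Im}\,w_i\ =\ {\rm Im}\,w_i'\ =\ 0\, , & i\le k_1\, ,\\[1mm]
\ell_i\bigl(\hat\by(\bw),\hat\by(\bw')\bigr)\, +\,
R\,\bigl(1+{\rm Re}\,w'_{k_1+k_2+i}\bigr)\ =\ 0\, ,\qquad & i\le k_3\, .
\end{array}
$$
We write them as $L(1,\bw,\bw')=0$, where $L$ is a real linear map on the Euclidean space
$Z=\re\times\co^k\times\co^k$ of dimension $4k+1$. Since the program is solvable, there is
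a sequence $\bw^0,\bw^1,\ldots$ with $L(1,\bw^{\nu-1},\bw^\nu)=0$ for all~$\nu$. Since
$1-|{\rm Re}\,w_i|\le|{\rm Im}\,w_i|$, for arbitrary $\bw,\bw'$ we have
\begin{equation}\label{eq.round}
e\bigl(\by(\bw),\by(\bw')\bigr)\ \le\ C\,|L(1,\bw,\bw')|\, .
\end{equation}

{\em Step 2. The clock.} Put $K=3k+3$ and $\varphi_j=\pi j/K$, $j=1,\ldots ,K$. Let $D_j$ be
the matrix $\left(\begin{smallmatrix}1-s&-2\\ 2&-1-s\end{smallmatrix}\right)$ conjugated by
the rotation through~$\varphi_j$. In polar coordinates $(\varrho,\varphi)$, the equation
$\dot\bxi=D_j\bxi$ reads
$$
\dot\varphi\, =\, 2-\sin 2(\varphi-\varphi_j)\, ,\qquad
\frac{d\ln\varrho}{d\varphi}\, =\, g(\varphi-\varphi_j)\, ,\qquad
g(\varphi)\, =\, \frac{\cos 2\varphi-s}{2-\sin 2\varphi}\, .
$$
Denote $G(\varphi)=\max_j g(\varphi-\varphi_j)$. For $s=0$, we have $\int_0^\pi g=0$ and
hence $\int_0^\pi G>0$. For $s=1$, we have $\int_0^\pi G<0$. We fix $s\in(0,1)$ for which
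$\int_0^\pi G=0$.

The derivative $g'$ is a positive multiple of $1-2\sin 2\varphi-s\cos 2\varphi$. So it has
exactly two zeros on the circle $\re/\pi\z$. Hence, for a suitable level~$g_0$, the set
$\Gamma=\{g\ge g_0\}$ is an arc of length~$\pi/K$, and
$g\le g_0-c\,{\rm dist}(\,\cdot\,,\Gamma)$ outside it. The arcs $\Gamma_j=\Gamma+\varphi_j$
tile the circle. The function
$$
W(\bxi)\ =\ \ln\varrho\, -\, \int_0^\varphi G
$$
differs from $\ln|\bxi|$ by a bounded quantity, and in the regime~$D_j$ we have
\begin{equation}\label{eq.clock}
\dot W=0\quad\mbox{for }\ \varphi\in\Gamma_j\, ,\qquad\quad
\dot W\le-c\,{\rm dist}(\varphi,\Gamma_j)\quad\mbox{for all }\ \varphi\, .
\end{equation}
We multiply all $D_j$ by one factor $\kappa>0$ so that the regime $D_j$ crosses $\Gamma_j$
in time $m+M$. After that, the eigenvalues of each $D_j$ are $\kappa(-s\pm i\sqrt3)$.
\smallskip

{\em Step 3. The regimes.} Write $\bz=(z_0,\ba,\bb)\in Z$. To {\em turn} a complex
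coordinate means to multiply it by an arbitrary number of modulus one. Consider the
following list of $K$ operations:
$$
\begin{array}{lll}
{\rm (I)} & \mbox{turn }b_1,\ \ldots ,\ \mbox{turn }b_k,\quad &
\mbox{test }\ b_1=\cdots=b_k=z_0\, ;\\
{\rm (II)} & \mbox{turn }b_1,\ \ldots ,\ \mbox{turn }b_k, &
\mbox{test }\ L(z_0,\ba,\bb)=0\, ;\\
{\rm (III)} & \mbox{turn }a_1,\ \ldots ,\ \mbox{turn }a_k, &
\mbox{test }\ \ba=\bb\, .
\end{array}
$$
If the $j$th operation is a turn, we put $E_j^\pm=\pm\frac{\pi}{M-m}J_j$, where $J_j$ is
the skew-symmetric generator of rotations of that coordinate. If it is a test, we put
$E_j^+=-S_j$, $E_j^-=-2S_j$, where $S_j\ne 0$ is the orthogonal projection whose kernel is
the subspace being tested. Our regimes are the $2K$ distinct matrices
$$
A_j^\pm\ =\ D_j\otimes I\, +\, I\otimes E_j^\pm\, .
$$
Their eigenvalues have real parts at most $-\kappa s$.

Every law has the form $\sum u_j^\pm(t)A_j^\pm$ with measurable nonnegative weights that
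sum to one. For a periodic law, the weights can be chosen periodic. We have
$\Pi=\Pi_D\otimes\Pi_E$, where the factors are generated by $D_j$ and by $E_j^\pm$ with the
same weights. Neither $W(\bxi)$ nor $|\bz|$ increases along trajectories of the factors.
So, $\Pi$ is uniformly bounded.

Now start with $\bxi$ at the beginning of $\Gamma_1$ and with $\bz=(1,\bw^0,\bw^0)$. For
$j=1,\ldots ,K$ in the cyclic order, apply $A_j^+$ for some time $t\in[m,M]$ and then
$A_j^-$ for the time $m+M-t$. Then $W$ stays constant. In a turn, the choice of~$t$ gives
any angle in $[-\pi,\pi]$. In the $\nu$th round we turn $\bb$ to $(1,\ldots ,1)$, then
$\bb$ to~$\bw^\nu$, and then $\ba$ to~$\bw^\nu$. All the tests are passed, so $|\bz|$ stays
constant as well. This proves~1).
\smallskip

{\em Step 4. The loss of an arbitrary law.} Take any law and nonzero trajectories
$\bxi(t),\bz(t)$ of the two factors. The speed $\dot\varphi$ lies in $[\kappa,3\kappa]$.
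Hence, the time axis splits into {\em rounds}, each consisting of $K$ {\em phases}: in the
$j$th phase, $\varphi$ crosses~$\Gamma_j$. The durations of phases lie between two positive
constants. To a phase that corresponds to a turn we assign the angle
$\theta=\frac{\pi}{M-m}\int(u_j^+-u_j^-)\,dt$. From now on, $\bw^\nu$ denotes the vector of
the numbers $e^{i\theta}$ for the $k$ turns of line~(II) in the $\nu$th round. Let
$\lambda_\nu\ge 0$ be the decrease of $W(\bxi)+\ln|\bz|$ in this round. We claim that
\begin{equation}\label{eq.loss}
|L(1,\bw^{\nu-1},\bw^\nu)|^2\ \le\ C\,(\lambda_{\nu-1}+\lambda_\nu)\, .
\end{equation}
Put $\varepsilon^2=\lambda_{\nu-1}+\lambda_\nu$. The left-hand side is bounded, so we may
assume that $\varepsilon$ is small. Normalize $|\bz|=1$ at the beginning of round $\nu-1$.
Let $[t_1,t_2]$ be the $j$th phase of one of the two rounds, and let $u_j=u_j^++u_j^-$.
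By~(\ref{eq.clock}) and since $0\le 1-u_j\le 1$,
$$
\varepsilon^2\ \ge\ c\int_{t_1}^{t_2}(1-u_j)\,\min\{t-t_1,\,t_2-t\}\,dt\ \ge\
\frac{c}{4}\,\Bigl(\int_{t_1}^{t_2}(1-u_j)\,dt\Bigr)^2 .
$$
Thus, $\int(1-u_j)=O(\varepsilon)$. If the phase is a turn, it follows that
$\bz(t_2)=e^{\theta J_j}\bz(t_1)+O(\varepsilon)$. If it is a test, then
$\frac{d}{dt}|\bz|^2\le-2u_j|S_j\bz|^2$, and so $\int u_j|S_j\bz|^2\le\varepsilon^2$. By the
Cauchy--Schwarz inequality, $\int|S_j\bz|=O(\varepsilon)$, and hence
$\int|\dot\bz|=O(\varepsilon)$. Therefore, a test changes $\bz$ by $O(\varepsilon)$, and
$S_j\bz=O(\varepsilon)$ throughout the test.

Let us follow the list, writing $\approx$ for equality up to $O(\varepsilon)$. In this sense
$z_0$ is constant. In round $\nu-1$, we have $\bb\approx z_0(1,\ldots ,1)$ after~(I),
$\ \bb\approx z_0\bw^{\nu-1}$ after~(II), and $\ba\approx\bb\approx z_0\bw^{\nu-1}$
after~(III). In particular, $|z_0|\approx(2k+1)^{-1/2}$. At the test~(II) of round~$\nu$,
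we have $\bz\approx z_0(1,\bw^{\nu-1},\bw^\nu)$ and $L\bz\approx 0$. This
proves~(\ref{eq.loss}).
\smallskip

{\em Step 5. Periodic laws.} Let a law have period $\tau\le T$ and exponent~$-\alpha$. If
the eigenvalues of $\Pi_D(\tau)$ are not real, then Liouville's formula gives
$\rho(\Pi_D(\tau))=e^{-\kappa s\tau}$. In this case $\alpha\ge\kappa s\ge c\,\delta_1$.

Otherwise, let $\bxi(0)$ be a leading eigenvector of $\Pi_D(\tau)$. Then
$\varphi(t+\tau)=\varphi(t)+\pi n$ for an integer $n\ge 1$ with
$\kappa\tau\le\pi n\le 3\kappa\tau$. The vectors $\bw^\nu$ depend only on the law and
on~$\varphi$, so they form a sequence of period~$n$. Let $\bz(t)$ be a real trajectory of the
second factor with the largest exponent. Since $\rho(\Pi)=\rho(\Pi_D)\rho(\Pi_E)$, the
Ces\`aro means of $\lambda_\nu$ tend to $\alpha\tau/n$. Averaging~(\ref{eq.loss}) over~$\nu$
and using~(\ref{eq.round}), we obtain $\delta_n/n\le C\alpha\tau/n\le C'\alpha$. This
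proves~2). \eop

\sect{5. The tower machine}

We need a solvable program with large closing costs. The obstacle is that the cost is
quadratic: a jump of size one costs only $1/n$ when it is spread over $n$ steps. To prevent
this, we store the data as digits and read the $j$th digit once in about $3^j$ steps. A
change of this digit then costs at least~$c\,3^{-7j}$, whatever the base~$B$ of the digits
is. The digits form a counter in which the carries go from larger~$j$ to smaller ones. So,
the $j$th digit has weight~$B^{-j}$, and for large~$B$ every way of cheating the counter
is expensive.
\bigskip

\noindent\textbf{The machine.} Fix an integer $r\ge 13$ and put $B=2^r-1$, so that
$B>2\cdot 3^7$. All constants in this section are absolute. A {\em configuration} consists
of three stacks numbered $0,1,2$, of a number $q\in\{0,1,2\}$, and of a number
$o\in\{0,2\}$. The stack $o$ is called {\em idle}. Each stack is an infinite sequence of
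cells, counted from the top. A cell contains $r+3$ bits: a {\em flag} and a {\em label},
both from $\{0,1\}$, a {\em pointer} to one of the two other stacks, and a {\em counter}
from $\{0,\ldots ,B\}$.

We give the numbers $0,1,2,\ldots$ to cells as follows. Start at the top of the stack~$q$
and go down to the first cell with flag~$1$, inclusive. These cells form a {\em block}.
Pass to the stack indicated by the pointer of the {\em first} cell of this block. There, form
the next block, starting from the highest cell not yet numbered, and so on. A block may be
infinite. The cell with number~$j$ is called {\em disk}~$j$. Some cells may remain
unnumbered. Note that the place of disk~$j$ is determined by $q$ and by the contents of disks
$0,\ldots ,j-1$.

One step $F$ of the machine is as follows. If $q\ne o$, put $P=q$. If $q=o$, let $P$ be the
stack indicated by the pointer of the top cell of~$o$. Let $Q$ be the stack different from
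$o$ and~$P$. We move the top cell $\alpha$ of~$P$ onto the top cell $\alpha'$ of~$Q$. The
reference that indicated~$P$ (the number $q$ or the pointer of the top cell of~$o$) is
redirected to~$Q$. There are three cases.
\begin{itemize}
\item[(i)] The flag of $\alpha$ is $0$. The new top cell of $P$ receives the pointer
of~$\alpha$. Then $\alpha$ receives the flag~$1$ and the pointer to~$P$.
\item[(ii)] The flag of $\alpha$ is $1$ and $\alpha$ points to~$o$. Then $\alpha$ keeps its
flag and still points to~$o$.
\item[(iii)] The flag of $\alpha$ is $1$ and $\alpha$ points to~$Q$. We say that $\alpha$
{\em lands} on~$\alpha'$. It receives the flag~$0$ and the pointer of~$\alpha'$. If the
counter of $\alpha'$ equals~$B$, then it is set to~$0$, and we say that $\alpha'$ is
{\em discharged}. If $q=o$ and either $\alpha'$ has just been discharged or the label of
$\alpha$ is~$1$, then the counter of $\alpha$ is increased by one. An attempt to increase a
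counter equal to~$B$ leaves it unchanged and is called an {\em overflow}.
\end{itemize}
Finally, $o$ is replaced by $2-o$. A {\em run} is a sequence $X,F(X),F^2(X),\ldots$ A step
is called a {\em $j$-step} if disks $0,\ldots ,j-1$ lie in the idle stack before it. Every
step is a $0$-step.

\begin{lemma}\label{l.hanoi}
Each step preserves the numbers of disks. The only disk it moves is the disk with the least
number outside the idle stack, if there is one. Disk $j$ lands precisely when it enters the
stack of disk $j+1$, and it lands on that disk. Moreover, in every run:

1) any $3^j$ consecutive steps contain exactly one $j$-step; disk $j$ moves only at
$j$-steps, namely, at two of any three consecutive ones;

2) between two consecutive $(j+1)$-steps, disk $j$ lands exactly once if disk $j+1$ moved at
the first of them, and does not land otherwise.
\end{lemma}
{\tt Proof.} If all disks lie in the idle stack, then they form one infinite block, and the
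step affects only unnumbered cells and the unused pointer of disk~$0$. Otherwise $\alpha$ is
the first cell of the first block (if $q\ne o$) or of the second block (if $q=o$). So it is
the disk with the least number~$j$ outside the idle stack. Cases (i), (ii), (iii) mean that
disk $j+1$ lies in $P$, $o$, $Q$ respectively. In case~(i), the rule splits $\alpha$ off as a
separate block. In case~(ii), it remains a separate block. In case~(iii), it is attached to
the next block, which begins with~$\alpha'$. In each case the pointers are set so that the
cells are numbered in the former order.

We prove 1) by induction. Suppose that the $j$-steps occur once in every $3^j$ steps, which
is true for $j=0$. Since $3^j$ is odd, the idle stacks at those steps alternate. Hence, the
pair (the stack of disk~$j$, the idle stack) before consecutive $j$-steps follows the cycle
$$
(0,0)\ \to\ (0,2)\ \to\ (1,0)\ \to\ (2,2)\ \to\ (2,0)\ \to\ (1,2)\ \to\ (0,0)\, ,
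$$
which contains all possible pairs. The $(j+1)$-steps correspond to the pairs with equal
entries, and at the other four pairs disk $j$ moves. This proves~1). The cycle also shows that
between two consecutive $(j+1)$-steps, disk $j$ enters once each of the two stacks that were
not idle at the first of them. Meanwhile disk $j+1$ is at rest. It lies in one of these two
stacks precisely when it moved at that step. This proves~2). \eop

\noindent\textbf{The program.} For a finite or infinite binary word
$\omega=\omega_0\omega_1\ldots\,$, we put
$$
[\omega]\ =\ \sum_{i\ge 0}2\,\omega_i\,3^{-i-1}\ \in\ [0,1]\, .
$$
Fix an infinite binary word $\chi=\chi_0\chi_1\ldots$ Each stack splits into $r+3$ binary
{\em tracks}. A step reads the two top cells of every stack and replaces them by one, two, or
three cells. Thus, on every track it replaces a word $\omega$ of length two by a word
$\tilde\omega$ of length $l\in\{1,2,3\}$. The new $q$ and~$o$, the lengths~$l$, the
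words~$\tilde\omega$, and the overflow signal are computed from $q$, $o$, and the
words~$\omega$ by a Boolean circuit with $O(r)$ gates of at most two inputs. Indeed, we only
copy cells, compare a counter with~$B$, and add one.

The program $\mathcal P(r,\chi)$ has two real variables $x,\eta$ for each track. Its binary
variables are the indicators of the values of $q$ and~$o$, the letters of the
words~$\omega$, and the values of the gates. With primes referring to~$\by'$, the
conditions are:
\begin{itemize}
\item[(P1)] the indicators specify one value of $q$ and one value of~$o$, all gates are
computed correctly, there is no overflow, and $q',o'$ are the outputs of the circuit;
\item[(P2)] $x=[\omega]+\eta/9\ $ and $\ x'=[\tilde\omega]+3^{-l}\eta\ $ on every track;
\item[(P3)] $|x^{\rm label}-[\chi]|\le x^{\rm flag}\ $ on the label and flag tracks of the
stack~$q$.
\end{itemize}
Condition (P1) is written by $O(r)$ inequalities with integer coefficients: for each gate, we
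exclude the wrong rows of its truth table. An equation is a pair of inequalities. The
conditions involving $l$ or~$q$ are written for each of the three possible values, with
$1-\iota$ added to the right-hand side, where $\iota$ is the indicator of that value. So,
the size of $\mathcal P(r,\chi)$ is at most~$Cr$.

\begin{lemma}\label{l.solv}
The program $\mathcal P(r,\chi)$ is solvable.
\end{lemma}
{\tt Proof.} Start with $q=1$, with all flags and counters equal to zero, and with the
labels $\chi_0,\chi_1,\ldots$ in the stack~$1$. This stack is never idle and always contains
disks, so every step moves a disk. The counter of disk~$0$ never increases. Let $j\ge 1$. By
Lemma~\ref{l.hanoi}, disk $j-1$ lands on disk~$j$ between any two moves of disk~$j$. Hence,
the counter of disk~$j$ is less than~$B$ before each of its moves, and there are no overflows.

Along this run, let $x$ be the code $[\,\cdot\,]$ of a track, and let $\eta$ be the code of
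the same track without its two top cells. Then (P1) and (P2) hold. If the first block consists
of disks $0,\ldots ,j$, then $|x^{\rm label}-[\chi]|\le 3^{-j-1}\le x^{\rm flag}$. If it is
infinite, then $x^{\rm label}=[\chi]$. So, (P3) holds too. \eop

\noindent\textbf{Approximate solutions.} Fix a sequence $\by_t\in Y$ of period~$n$. Put
$e_t=e(\by_t,\by_{t+1})$ and $\delta=\sum_{t=0}^{n-1}e_t^2$, and assume $\delta<1$. Then
(P1) holds exactly for all~$t$, because its inequalities take integer values.

We define the {\em expansion} of an arbitrary real number~$x$ recursively. Its first letter
$\omega_0$ is $1$ if $x\ge 1/2$ and $0$ otherwise, and the rest is the expansion of
$3x-2\omega_0$. By induction on the length $l$ of a word~$\omega$,
\begin{equation}\label{eq.exp}
\begin{array}{c}
\mbox{if }\ -\frac12<\eta<\frac32\,,\ \mbox{ then the expansion of }\
[\omega]+3^{-l}\eta\\[1mm]
\mbox{is the word $\omega$ followed by the expansion of $\eta$.}
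\end{array}
\end{equation}
Let $X_t$ be the configuration whose $q,o$ are taken from~$\by_t$ and whose tracks are the
expansions of the variables $x$ of~$\by_t$. We call a moment $t$ {\em $j$-good} if
$$
e_s\ \le\ \varepsilon\ =\ 27^{-J}/300\qquad\mbox{for }\ t\le s\le t+3^J,
\quad\mbox{where }\ J=j+4\, .
$$
At most $\delta/\varepsilon^2$ errors in a period exceed~$\varepsilon$. Hence, the number
$\beta_j$ of moments in a period that are not $j$-good satisfies
\begin{equation}\label{eq.bad}
\beta_j\ \le\ (3^J+1)\,\delta/\varepsilon^2\ \le\ C\,3^{7j}\,\delta\, .
\end{equation}

\begin{lemma}\label{l.shadow}
Let $t$ be $j$-good. Then the step $X_t\mapsto F(X_t)$ has no overflow, and disks
$0,\ldots ,j$ of $X_t$ carry the labels $\chi_0,\ldots ,\chi_j$. The configurations $F(X_t)$
and $X_{t+1}$ have the same $q,o$, and their disks $0,\ldots ,j$ have the same places and
contents.
\end{lemma}
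{\tt Proof.} On every track, we put $\hat x_t=x_t$ and solve (P2) exactly, using the words
recorded in~$\by_s$:
$$
\hat\eta_s\, =\, 9\,(\hat x_s-[\omega_s])\, ,\qquad
\hat x_{s+1}\, =\, [\tilde\omega_s]+3^{-l_s}\hat\eta_s\, .
$$
Here the subscript denotes time. For $t\le s\le t+3^J$, we have
\begin{equation}\label{eq.drift}
|\hat\eta_s-\eta_s|\le 9\bigl(|\hat x_s-x_s|+\varepsilon\bigr)\, ,\qquad
\bigl|\hat x_{s+1}-x_{s+1}-3^{2-l_s}(\hat x_s-x_s)\bigr|\le 4\varepsilon\, .
\end{equation}
We show by induction that for all those~$s$, the configuration $F^{s-t}(X_t)$ has the same
$q,o$ as~$\by_s$, and its tracks are the expansions of the numbers~$\hat x_s$ and begin with
the words~$\omega_s$.

Suppose that the steps before the moment $s$ are the true steps of the run, and that
$q$, $o$, and the expansions are right at the moment~$s$. This is so for $s=t$. By
Lemma~\ref{l.hanoi}, those steps move only disks $0,\ldots ,J-1$ and at most one more cell.
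So, over any interval of them, the net loss of a stack is at most $J+1$ cells. In other words,
every product of consecutive factors $3^{2-l}$ is at most~$3^{J+1}$. Now~(\ref{eq.drift})
gives
\begin{equation}\label{eq.near}
|\hat x_s-x_s|\ \le\ 3^J\cdot 3^{J+1}\cdot 4\varepsilon\ =\ 3^{-J}/25\, ,
\qquad |\hat\eta_s-\eta_s|\ <\ 1/2\, .
\end{equation}
Since $\eta_s\in[0,1]$, we can apply~(\ref{eq.exp}). It shows that the tracks begin with
$\omega_s$ and that the expansion of $\hat x_{s+1}$ is obtained by replacing $\omega_s$
with~$\tilde\omega_s$. By (P1), this is the true step, and it has no overflow. The induction
is complete.

The same argument applies to the run started at~$X_{t+1}$. Hence, the runs of $F(X_t)$ and
of $X_{t+1}$ have the same $q,o$ and read the same words at the moments
$s=t+1,\ldots ,t+3^J$. A cell is not changed before it is first read. So, $F(X_t)$ and
$X_{t+1}$ agree in every cell that is read in this time. Each of disks $0,\ldots ,j$ of
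$F(X_t)$ moves in this time, and therefore is read. Since the place of a disk is determined
by $q$ and by the preceding disks, these cells are disks $0,\ldots ,j$ of $X_{t+1}$ as well.

It remains to check the labels. At some moment $s\in[t,\,t+3^J)$, the run of $X_t$ makes a
$J$-step. Then disks $0,\ldots ,J-1$ are the top cells of the stack~$q$, and the first $J-1$
of them have flag~$0$. Hence, $3^{J-2}\hat x_s^{\rm flag}<1/2$. By (P3)
and~(\ref{eq.near}),
$$
|\hat x_s^{\rm label}-[\chi]|\ <\ \Bigl(\frac92+\frac{2}{25}\Bigr)3^{-J}+\varepsilon\ <\
5\cdot 3^{-J}\ <\ \frac12\cdot 3^{-j-1}\, .
$$
By~(\ref{eq.exp}), the label track begins with $\chi_0\ldots\chi_j$. The labels of disks do
not change in a run, which completes the proof. \eop

\begin{prop}\label{p.cost}
Let $1\le a\le b$, let $\chi_b=1$, and let $\chi_j=0$ for $a\le j<b$. Put
$n_{a,b}=\frac12\,3^{b+2}B^{\,b-a+1}$. Then the closing costs of $\mathcal P(r,\chi)$ satisfy
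$$
\delta_n\ \ge\ c\ 3^{-7a}\ {\rm dist}\Bigl(\frac{n}{n_{a,b}}\, ,\ \z\Bigr)\, ,
\qquad n\ge 1\, ,
$$
with an absolute constant $c>0$.
\end{prop}
{\tt Proof.} We may assume $\delta_n<1$. Take a sequence $\by_t$ as above with
$\delta=\delta_n$. Among the $n$ steps $X_t\mapsto F(X_t)$ of one period, let $G_j$ be the
number of those in which disk~$j$ is discharged. Let $H$ be the number of those in which
disk~$b$ lands.

Let $a\le j<b$. If $t$ is $j$-good, then Lemma~\ref{l.shadow} describes the change of the
counter of disk~$j$ from $X_t$ to~$X_{t+1}$. It is $+1$ if disk $j+1$ is discharged, $-B$ if
disk $j$ is discharged, and zero otherwise. At any other moment this description errs by at
most~$2B$. The total change over the period is zero. The same applies to $j=b$, where the
counter increases at each landing of disk~$b$. Consequently,
\begin{equation}\label{eq.flux}
|BG_j-G_{j+1}|\ \le\ 2B\beta_j\quad (a\le j<b)\, ,\qquad |BG_b-H|\ \le\ 2B\beta_b\, .
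\end{equation}

By Lemma~\ref{l.hanoi}, in any $p$ consecutive steps of any run, disk $b$ lands
$2\cdot 3^{-b-2}p+O(1)$ times. The number~$o$ and the stacks containing disks
$0,\ldots ,b+1$ determine the same data after the step. They also determine whether disk $b$
lands. Cut the periodic sequence $X_t$ after each moment that is not $(b+1)$-good. By
Lemma~\ref{l.shadow}, on every piece these data are those of a run. Counting the landings over
many periods, we obtain
\begin{equation}\label{eq.source}
|H-2\cdot 3^{-b-2}n|\ \le\ C\beta_{b+1}\, .
\end{equation}
Combining (\ref{eq.flux}), (\ref{eq.source}), and~(\ref{eq.bad}), and using
$B>2\cdot 3^7$, we get
$$
\Bigl|\,G_a-\frac{n}{n_{a,b}}\,\Bigr|\ \le\ C\sum_{j=a}^{b+1}B^{\,a-j}\beta_j\ \le\
C\,3^{7a}\,\delta\,\sum_{i\ge 0}\Bigl(\frac{3^7}{B}\Bigr)^i\ \le\ C\,3^{7a}\,\delta\, .
$$
Since $G_a$ is an integer, the proposition follows. \eop

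Observe that the factor $3^{-7a}$ does not depend on~$b$, whereas $n_{a,b}$ grows with~$b$
without bound.

\sect{6. The second fundamental theorem}

\begin{theorem}\label{th.2}
There are absolute constants $d_0, C_0$ with the following property. Let $d\ge d_0$, let
$0<m<M<\infty$, and let $\varepsilon(T)$ be a positive function that tends to zero as
$T\to\infty$. Then there is a family $\cA$ of at most $d$ Hurwitz $d\times d$ matrices such
that the free system and the systems restricted by $[m,M]$ and by $[m,\infty]$ all have
$\sigma=0$ and satisfy
$$
\limsup_{T\to\infty}\ \frac{T\,\Delta(T)}{\varepsilon(T)}\ =\ \infty
\qquad\mbox{and}\qquad \inf_{T\ge 1}\ T^{\,1+\frac{C_0}{d}}\,\Delta(T)\ >\ 0\, .
$$
\end{theorem}
{\tt Proof.} We use two programs with the same $r\ge 13$.

For the first one, choose integers $0=b_0<b_1<b_2<\cdots$ so that
$\varepsilon(T)\le 3^{-7b_{i-1}}/i$ for all $T\ge b_i$. Let $\chi_j=1$ precisely for
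$j=b_1,b_2,\ldots$ We apply Proposition~\ref{p.cost} with $a=b_{i-1}+1$, $b=b_i$, and denote
$n_i=n_{a,b}$. This gives
\begin{equation}\label{eq.one}
\frac{\delta_n}{n}\ \ge\ \frac{c\ 3^{-7b_{i-1}}}{n_i}\qquad\mbox{for all }\ n\le n_i/2\, .
\end{equation}

For the second one, let $\chi_j=1$ precisely for $j=2,4,8,\ldots$ Given~$n$, let $b\ge 2$ be
the least power of two with $B^{\,b/2}\ge n$. Then $b\le 2+4\log_Bn$.
Proposition~\ref{p.cost} applies to every $a$ with $b/2<a\le b$, and $n_{b/2+1,\,b}\ge 2n$.
Take the largest of those $a$ for which $n_{a,b}\ge 2n$. Either $a<b$ and $n_{a,b}<2Bn$, or
$a=b$ and $n_{a,b}=\frac92\,3^bB$. In both cases $3^{-b}/(5B)\le n/n_{a,b}\le 1/2$. Since
$32\log_B3\le 60/r$, we obtain, with constants depending on~$r$,
\begin{equation}\label{eq.two}
\delta_n\ \ge\ c\ 3^{-8b}\ \ge\ c'\, n^{-60/r}\qquad\mbox{for all }\ n\ge 1\, .
\end{equation}

Now join the two programs, keeping their variables separate. The resulting program is
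solvable by Lemma~\ref{l.solv}. Its closing costs satisfy both (\ref{eq.one})
and~(\ref{eq.two}). Its size $k$ is at most $C_1r$, where $C_1$ is an absolute integer
constant. We put $d_0=104\,C_1+2$ and $r=\lfloor(d-2)/(8C_1)\rfloor$. Then $r\ge 13$, and
$60/r\le C_0/d$ with an absolute~$C_0$. Proposition~\ref{p.sim} gives $6k+6\le d$ Hurwitz
matrices of dimension $8k+2\le d$. We complete each of them to dimension~$d$ by the diagonal
block~$-I$. This preserves both assertions of that proposition, possibly with a smaller~$c$.

Consider the free system, and let $C$ be the constant from Proposition~\ref{p.sim}.
Inequality~(\ref{eq.two}) gives $\Delta(T)\ge c\,T^{-1-C_0/d}$ for all $T\ge 1$. Put
$T_i=\lfloor n_i/(2C)\rfloor$. Since $n_i\ge 3^{b_i}$, we have $T_i\ge b_i$ for large~$i$.
Inequality~(\ref{eq.one}) gives
$$
T_i\,\Delta(T_i)\ \ge\ c\ 3^{-7b_{i-1}}\ \ge\ c\,i\,\varepsilon(T_i)\, .
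$$
Finally, the two restricted systems have $\sigma=0$ by part~1) of Proposition~\ref{p.sim}.
They have fewer periodic laws than the free system, so their gaps are not smaller. \eop

In terms of stability, the two theorems estimate the length of the shortest periodic law that
reveals the instability of a system close to the stability boundary.

\begin{cor}\label{c.period}
Let a free or restricted system $\cA$ of dimension $d\ge 2$ have $\sigma=0$. For $\alpha>0$,
denote by $T(\alpha)$ the infimum of periods of admissible laws that have a positive exponent
for the system $\cA+\alpha I$. Then $T(\alpha)=o(1/\alpha)$ as $\alpha\to 0$. For the systems
of Theorem~\ref{th.2}, we have $T(\alpha)\ge c\,\alpha^{-d/(d+C_0)}$ for all small~$\alpha$.
\end{cor}
{\tt Proof.} Such a law of period at most $T$ exists if and only if $\Delta(T)<\alpha$. \eop

\begin{remark}\label{r.discrete}
{\em For a free system from Theorem~\ref{th.2}, the matrices $\Pi(1)$ form a compact set of
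joint spectral radius one. A product $P$ of $p\le n$ of them satisfies
$\rho(P)^{1/p}\le e^{-\Delta(n)}$, and the numbers $T_i$ in the proof are integers. Hence, in
dimensions $d\ge d_0$, the theorem of~\cite{M10} does not extend to compact sets of matrices,
and no rate better than $o(1/n)$ holds for all such sets.}
\end{remark}

\begin{remark}\label{r.open}
{\em The constants $d_0$ and $C_0$ produced by the proof are large, and the number of regimes
grows with~$d$. We do not know the worst rate for two regimes, or the exact coefficient
of~$1/d$ in the exponent. Our examples are specially constructed, and they say nothing about
the rate for a generic system.}
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bar} N.\,E.\,Barabanov, {\em Absolute characteristic exponent of a class of linear
nonstationary systems of differential equations}, Siberian Math. J. 29 (1988), 521--530.

\bibitem{BW} M.\,A.\,Berger, Y.\,Wang, {\em Bounded semigroups of matrices},
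Linear Algebra Appl. 166 (1992), 21--27.

\bibitem{BER} J.\,R.\,Bitner, G.\,Ehrlich, E.\,M.\,Reingold, {\em Efficient generation of the
binary reflected Gray code and its applications}, Comm. ACM 19 (1976), 517--521.

\bibitem{BCN} V.\,D.\,Blondel, J.\,Cassaigne, C.\,Nichitiu, {\em On the presence of periodic
configurations in Turing machines and in counter machines}, Theoret. Comput. Sci. 289 (2002),
573--590.

\bibitem{Bo} J.\,Bochi, {\em Inequalities for numerical invariants of sets of matrices},
Linear Algebra Appl. 368 (2003), 71--81.

\bibitem{BM} J.\,Bochi, I.\,D.\,Morris, {\em A Poincar\'e--Bendixson theorem for Bebutov shifts
and applications to switched systems}, arXiv:2601.05863.

\bibitem{El} L.\,Elsner, {\em The generalized spectral-radius theorem: an analytic-geometric
proof}, Linear Algebra Appl. 220 (1995), 151--159.

\bibitem{Ho} P.\,K.\,Hooper, {\em The undecidability of the Turing machine immortality
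problem}, J. Symbolic Logic 31 (1966), 219--234.

\bibitem{KP} R.\,Kamalov, V.\,Yu.\,Protasov, {\em The length of switching intervals of a stable
linear system}, arXiv:2209.12219.

\bibitem{Mo} C.\,Moore, {\em Unpredictability and undecidability in dynamical systems},
Phys. Rev. Lett. 64 (1990), 2354--2357.

\bibitem{M10} I.\,D.\,Morris, {\em A rapidly-converging lower bound for the joint spectral
radius via multiplicative ergodic theory}, Adv. Math. 225 (2010), 3425--3445.

\bibitem{M25} I.\,D.\,Morris, {\em Stability with respect to periodic switching laws does not
imply global stability under arbitrary switching}, arXiv:2510.08074.

\bibitem{PK} V.\,Yu.\,Protasov, R.\,Kamalov, {\em Stability of linear systems with bounded
switching intervals}, arXiv:2205.15446.

\bibitem{SV} J.\,I.\,Seiferas, P.\,M.\,B.\,Vit\'anyi, {\em Counting is easy},
J. ACM 35 (1988), 985--1000.

\bibitem{W} H.\,Whitney, {\em A function not constant on a connected set of critical points},
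Duke Math. J. 1 (1935), 514--517.

\end{thebibliography}

\end{document}
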